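\documentclass[a4paper,10pt]{article}
\usepackage[a4paper,total={6in,10in}]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\np}{n_\mathrm{p}}
\newcommand{\Xh}{\hat X_+}
\newcommand{\Zp}{Z^{\mathtt p}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\Acl}{A_{\mathrm{CL}}}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\blkdiag}{blkdiag}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{condition}{Condition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{Direct Data-Driven State-Feedback Stabilization of Linear Parameter-Varying Systems without Persistency of Excitation}
\author{Claude}
\date{Autonomous unpublished manuscript}

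\begin{document}
\maketitle

\begin{abstract}
Verhoek, T\'oth and Abbas gave a sufficient condition for stabilizing an unknown affine \emph{linear parameter-varying} (LPV) system from persistently exciting input-scheduling-state data. We remove the excitation assumption and obtain a condition that is also necessary. For noise-free data of any rank, some static scheduled state feedback, possibly nonlinear or discontinuous, exponentially stabilizes all consistent systems if and only if a coverage condition holds and one member of a hierarchy of semidefinite programs is feasible. Under a quadratic noise bound, the same programs with a single Lyapunov matrix are exact for quadratic stabilization. We then study how many noise-free transitions are needed for a stabilizable plant with $n$ states, $m$ inputs and $\np$ scheduling variables. The minimum is $(1+\np)n$ if a constant gain stabilizes the plant, and is larger by at least $\np$ otherwise. It never exceeds $(1+\np)(n+\min\{m,n+\np\})$, and we determine it exactly for $m=1$. In contrast to the time-invariant case, there is a stabilizable plant for which only persistently exciting data certify a controller.
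\end{abstract}

\section{Introduction}\label{s:intro}
\emph{Linear parameter-varying} (LPV) models describe nonlinear and time-varying plants by linear equations whose coefficients depend on a measured scheduling signal~\cite{Toth}. The number of coefficients grows with the product of the scheduling dimension and the signal dimensions. It is therefore useful to know how much of such a model an experiment must reveal before a stabilizing controller can be certified.

For \emph{linear time-invariant} (LTI) systems this is well understood. De Persis and Tesi~\cite{DT} design state feedback from \emph{persistently exciting} (PE) data. The \emph{informativity} approach of van Waarde et al.~\cite{Inf} gives necessary and sufficient conditions for arbitrary data. It shows that $n$ suitable transitions certify a controller for a stabilizable plant with $n$ states, although they do not identify it; see also~\cite{WP}. Exact conditions for quadratic stabilization from noisy data are given in~\cite{QMI,KS}.

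For LPV systems in which both the state matrix and the input matrix are affine in the scheduling, our starting point is the synthesis theorem of Verhoek, T\'oth and Abbas~\cite[Thm.~3]{VTA}. It requires a data matrix of rank $(1+\np)(n+m)$, so that the data identify the plant. Its condition is only sufficient, as it uses an affine gain, a quadratic Lyapunov function and a multiplier relaxation. Miller and Sznaier~\cite{MS} give a nonconservative test without a rank assumption, for quadratic stabilization of plants whose input matrix is known to be constant. Verhoek et al.~\cite{VEDT} combine informativity with biquadratic Lyapunov functions. Wang and Angeli~\cite{WA} allow a scheduled input matrix and noisy data; they compute a constant stabilizing gain and leave scheduled gains to future work. To our knowledge, for the model class of~\cite{VTA}, neither the data sets that certify a stabilizing controller nor their minimal size have been characterized.

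A difficulty absent from the LTI case is that rank-deficient data confine the state and input to a subspace that moves with the scheduling and can jump. As a result, data can certify a discontinuous controller while certifying no continuous one. Raising the degree of a polynomial gain therefore cannot give a necessary condition. Our contributions are:
\begin{enumerate}[label={C\arabic*:},ref={C\arabic*},align=left,leftmargin=*]
\item A data-based closed-loop representation that needs no rank assumption and covers every static feedback stabilizing all consistent plants (Theorem~\ref{th:rep}).\label{C:rep}
\item A necessary and sufficient condition for exponential stabilization by static feedback from arbitrary noise-free data. It consists of a coverage condition and a hierarchy of \emph{semidefinite programs} (SDPs), and it approaches the best certifiable decay rate (Theorem~\ref{th:main}, our main result). For quadratic stabilization with one scheduling variable, a single SDP is exact (Proposition~\ref{pr:one}).\label{C:main}
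\item Lower and upper bounds on the number of noise-free transitions needed, and the exact number for single-input plants (Theorem~\ref{th:count}).\label{C:count}
\item A necessary and sufficient condition for quadratic stabilization from data of any rank under a quadratic noise bound (Theorem~\ref{th:noise}).\label{C:noise}
\end{enumerate}
The hierarchy uses Lyapunov matrices indexed by words and a minimum of quadratic forms. These devices, and the superposition of closed-loop trajectories in the converse proof, come from the model-based theory of switched and LPV systems~\cite{Lee,BMS,LK,DR,ADG}, where asymptotically exact hierarchies are known. What we add is the reduction of arbitrary data to a bounded family of matrices on which these devices remain exact, even when the family is discontinuous.

Section~\ref{s:problem} states the problem. Sections~\ref{s:rep}, \ref{s:syn}, \ref{s:count} and~\ref{s:noise} establish \ref{C:rep}, \ref{C:main}, \ref{C:count} and~\ref{C:noise}, in that order. Section~\ref{s:ex} works out two examples, and Section~\ref{s:concl} concludes.

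\subsubsection*{Notation}
We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, and $|x|_P^2=x^\top Px$. The symbols $\otimes$ and $\dagger$ denote the Kronecker product and the Moore--Penrose inverse, $(x,u)$ is a stacked column, and $e_i$ is a standard basis vector. We often use Douglas' lemma~\cite{Douglas}: $AA^\top\preceq BB^\top$ holds if and only if $A=B\Upsilon$ for some $\Upsilon$ with $\|\Upsilon\|\le1$, and in that case one can take $\Upsilon=B^\dagger A$.

\section{Problem setting}\label{s:problem}
Let $\PP\subset\R^{\np}$, $\np\ge1$, be compact and convex with nonempty interior, and put $q=1+\np$. The plant is
\begin{equation}\label{eq:plant}
x_{k+1}=A(p_k)x_k+B(p_k)u_k=\Theta\,\phi(x_k,u_k,p_k),\qquad
\phi(x,u,p)=\begin{bmatrix}1\\p\end{bmatrix}\otimes\begin{bmatrix}x\\u\end{bmatrix},
\end{equation}
with $x_k\in\R^n$ and $u_k\in\R^m$. The scheduling $p_k\in\PP$ is measured and varies arbitrarily. The unknown matrix $\Theta=[A_0\ B_0\ \cdots\ A_{\np}\ B_{\np}]$ collects the coefficients of the affine functions $A$ and $B$.

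The data are $N$ transitions $(x^{\rm d}_k,u^{\rm d}_k,p^{\rm d}_k,x^{\rm d,+}_k)$, taken from one trajectory or from several. The matrices $X$, $U$, $X_+$ and $\Zp$ have columns $x_k^{\rm d}$, $u_k^{\rm d}$, $x_k^{\rm d,+}$ and $p_k^{\rm d}\otimes(x_k^{\rm d},u_k^{\rm d})$, and
\[
Z=\begin{bmatrix}X\\U\end{bmatrix},\qquad G=\begin{bmatrix}Z\\ \Zp\end{bmatrix}\in\R^{q(n+m)\times N}.
\]
The data are PE in the sense of~\cite{VTA} if $G$ has full row rank. \emph{We do not assume this.} For a known $\Omega\succeq0$, the set of consistent plants is
\begin{equation}\label{eq:Sigma}
\Sigma=\{\Theta:\ (X_+-\Theta G)(X_+-\Theta G)^\top\preceq\Omega\},
\end{equation}
and we assume that it contains the true plant. Noise-free data correspond to $\Omega=0$.

\begin{definition}[Stabilization and informativity]
A \emph{feedback} is any map $\kappa:\R^n\times\PP\to\R^m$. It \emph{stabilizes} $\Theta$ with rate $\rho\in(0,1)$ if, for some $c$, all solutions of~\eqref{eq:plant} with $u_k=\kappa(x_k,p_k)$ satisfy
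\begin{equation}\label{eq:stab}
|x_k|+|u_k|\le c\rho^k|x_0|,\qquad k\ge0.
\end{equation}
The data are \emph{informative} if one feedback stabilizes every $\Theta\in\Sigma$, where $c$ and $\rho$ may depend on $\Theta$. A feedback \emph{quadratically stabilizes} $\Sigma$ with rate $\rho\in(0,1)$ if there are $c$ and $P\succ0$ such that
\[
|\kappa(x,p)|\le c|x|,\qquad |\Theta\phi(x,\kappa(x,p),p)|_{P^{-1}}\le\rho|x|_{P^{-1}}
\qquad\text{for all }x\in\R^n,\ p\in\PP,\ \Theta\in\Sigma.
\]
\end{definition}
No linearity or continuity of $\kappa$ is required. The bounds on the input only exclude infinite gain, and they are automatic for the affine gains of~\cite{VTA}.

\subsubsection*{Problem statement}
Characterize the informative data sets, construct a stabilizing feedback from each of them, and determine how small they can be.

\section{Data-driven representations without excitation}\label{s:rep}
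\subsection{Open-loop representation}
Define
\[
\hat\Theta=X_+G^\dagger,\qquad \Xh=\hat\Theta G,\qquad Q=\Omega-(X_+-\Xh)(X_+-\Xh)^\top.
\]
Since $(X_+-\Xh)G^\top=0$, we have the familiar description~\cite{QMI}
\begin{equation}\label{eq:ell}
\Sigma=\{\Theta:\ (\Theta-\hat\Theta)GG^\top(\Theta-\hat\Theta)^\top\preceq Q\}.
\end{equation}
As $\Sigma$ is nonempty, $Q\succeq0$. If $\Omega=0$, then $Q=0$ and $\Xh=X_+$.

\begin{lemma}[Possible successors]\label{le:succ}
Let $\phi\in\R^{q(n+m)}$. The set $\{\Theta\phi:\Theta\in\Sigma\}$ equals $\R^n$ if $\phi\notin\im G$. Otherwise, with $g=G^\dagger\phi$, it equals $\{\Xh g+Q^{1/2}\zeta:\ |\zeta|\le|g|\}$.
\end{lemma}
\begin{proof}
If $\phi\notin\im G$, choose $\nu$ with $\nu^\top G=0$ and $\nu^\top\phi=1$. For every $y\in\R^n$, the matrix $\hat\Theta+y\nu^\top$ lies in $\Sigma$ and maps $\phi$ to $\hat\Theta\phi+y$.

Now let $\phi=Gg\neq0$; the case $\phi=0$ is trivial. For $\Theta\in\Sigma$, Douglas' lemma gives $(\Theta-\hat\Theta)G=Q^{1/2}\Upsilon$ with $\|\Upsilon\|\le1$, so $\Theta\phi=\Xh g+Q^{1/2}\Upsilon g$. Conversely, if $|\zeta|\le|g|$, then $\hat\Theta+Q^{1/2}\zeta g^\top G^\dagger/|g|^2$ lies in $\Sigma$ and maps $\phi$ to $\Xh g+Q^{1/2}\zeta$.
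\end{proof}

To describe the vectors $\phi(x,u,p)$ that lie in $\im G$, we use the scheduling constraint known from LPV data-driven predictive control~\cite{VATH}. Put
\[
C(p)=\begin{bmatrix}X\\ \Zp-p\otimes Z\end{bmatrix},\qquad E=\begin{bmatrix}I_n\\0\end{bmatrix}.
\]
Comparing blocks gives
\begin{equation}\label{eq:adm}
Gg=\phi(x,u,p)\quad\Longleftrightarrow\quad C(p)g=Ex\ \text{ and }\ Ug=u.
\end{equation}
The following condition will replace persistency of excitation.

\begin{condition}[State coverage]\label{co:cov}
There is $\sigma>0$ such that $C(p)C(p)^\top\succeq\sigma^2EE^\top$ for all $p\in\PP$.
\end{condition}

Let $S(p)=C(p)^\dagger E$ and $\Pi(p)=I-C(p)^\dagger C(p)$. By Douglas' lemma, Condition~\ref{co:cov} says that $C(p)S(p)=E$ and $\|S(p)\|\le1/\sigma$. Equivalently, $C(p)g=Ex$ always has a solution with $|g|\le|x|/\sigma$. PE data satisfy it, as $g=G^\dagger\phi(x,0,p)$ shows. We also define
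\begin{equation}\label{eq:FLWR}
F(p)=\Xh S(p),\quad L(p)=\Xh\Pi(p),\quad W(p)=L(p)L(p)^\top,\quad R(p)=\big(S(p)^\top S(p)\big)^{1/2}.
\end{equation}
Under Condition~\ref{co:cov} these functions are bounded on $\PP$. They can be discontinuous where $\rank C(p)$ changes.

\subsection{Closed-loop representation}
For LTI plants and linear gains, the first assertion of the next theorem is due to~\cite{Inf}. A related statement for nonlinear systems with a fixed library of functions is in~\cite{MDT}. A fixed-point argument gives it for arbitrary feedbacks.

\begin{theorem}[Representation of all certifiable closed loops]\label{th:rep}
Suppose that $\kappa$ stabilizes every $\Theta\in\Sigma$. Then
\begin{equation}\label{eq:inim}
\phi(x,\kappa(x,p),p)\in\im G\qquad\text{for all }x\in\R^n,\ p\in\PP,
\end{equation}
and Condition~\ref{co:cov} holds. Moreover, for some constant $c$, the vector $g=g(x,p):=G^\dagger\phi(x,\kappa(x,p),p)$ satisfies
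\begin{equation}\label{eq:cl}
|g|\le c|x|,\qquad C(p)g=Ex,\qquad \kappa(x,p)=Ug,\qquad \Xh g=F(p)x+L(p)g .
\end{equation}
If $\Omega=0$, any feedback satisfying~\eqref{eq:inim} gives the same closed loop $x_{k+1}=X_+g(x_k,p_k)$ for all $\Theta\in\Sigma$.
\end{theorem}
\begin{proof}
Taking $k=0$ in~\eqref{eq:stab} for one plant shows that $|\kappa(x,p)|$ is at most a constant times $|x|$. In particular, \eqref{eq:inim} holds for $x=0$. If it fails at $(x,p)$ with $x\ne0$, Lemma~\ref{le:succ} gives $\Theta\in\Sigma$ with $\Theta\phi(x,\kappa(x,p),p)=x$. Under the constant scheduling $p$, this plant remains at $x$, which contradicts stability. This proves~\eqref{eq:inim}.

The bound on $g$ follows from the bound on $\kappa$ and the compactness of $\PP$. The next two relations in~\eqref{eq:cl} are~\eqref{eq:adm}, and Condition~\ref{co:cov} follows. The last relation follows from $g=C^\dagger Cg+\Pi g=Sx+\Pi g$. Finally, if $\Omega=0$, then $\Theta Gg=X_+g$ for every $\Theta\in\Sigma$.
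\end{proof}

\section{Exact synthesis of stabilizing controllers}\label{s:syn}
\subsection{A one-step inequality}
Write $\omega(p)=(F(p),W(p),R(p))$, a triple of $n\times n$ matrices. For symmetric $P,P'$ and a scalar $s$, let
\[
\cL_\rho(\omega;P,P',s)=
\begin{bmatrix}
P&PF^\top&PR\\ FP&\rho^2P'+s(W-Q)&0\\ RP&0&sI_n
\end{bmatrix}.
\]
This matrix is linear in $(P,P',s)$ and contains no controller variable.

\begin{lemma}[One-step synthesis]\label{le:step}
Assume Condition~\ref{co:cov}. Fix $p\in\PP$, $T\succ0$ and $s>0$.
\begin{enumerate}[label=(\alph*)]
\item The minimum of $|\Xh g|^2_{T^{-1}}+|g|^2/s$ subject to $Cg=Ex$ is $x^\top Mx$, and it is attained at $g=\Gamma x$, where
\[
M=F^\top(T+sW)^{-1}F+R^2/s,\qquad \Gamma=\Gamma(p,T,s)=S-sL^\top(T+sW)^{-1}F.
\]
\item Let $P\succ0$ and $T=\rho^2P'-sQ$. Then $\cL_\rho\succeq0$ if and only if $M\preceq P^{-1}$. If $M\preceq\gamma^2P^{-1}$ with $0<\gamma<1$, then
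\begin{equation}\label{eq:margin}
\cL_\rho\succeq(1-\gamma)\blkdiag(P,\ T+sW,\ sI).
\end{equation}
\item In the setting of (b), if $M\preceq P^{-1}$, then $|\Gamma x|^2\le s|x|^2_{P^{-1}}$ and
\[
|\Theta\phi(x,U\Gamma x,p)|_{(P')^{-1}}\le\rho|x|_{P^{-1}}\qquad\text{for all }x\in\R^n,\ \Theta\in\Sigma.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The solutions of the constraint are $g=Sx+h$ with $h\in\im\Pi$, and $Sx\perp h$. The cost is thus $|Fx+Lh|^2_{T^{-1}}+|h|^2/s+|Rx|^2/s$. Its unconstrained minimizer is $h=-sL^\top(T+sW)^{-1}Fx$. This vector lies in $\im\Pi$ and gives the stated value.

(b) After congruence with $\blkdiag(P,T+sW,sI)^{-1/2}$, the matrix $\cL_\rho$ becomes $\begin{bsmallmatrix}I&\Upsilon^\top\\ \Upsilon&I\end{bsmallmatrix}$ with $\Upsilon^\top\Upsilon=P^{1/2}MP^{1/2}$. Its least eigenvalue is $1-\|\Upsilon\|$, which gives both claims.

(c) Let $g=\Gamma x$. The bound on $|g|$ follows from (a). By~\eqref{eq:adm}, the successor is $x_+=\Xh g+(\Theta-\hat\Theta)Gg$. By~\eqref{eq:ell} and the Cauchy--Schwarz inequality, every $\eta\in\R^n$ satisfies
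\[
\eta^\top x_+\le|\eta|_T|\Xh g|_{T^{-1}}+|\eta|_Q|g|
\le|\eta|_{T+sQ}\,(x^\top Mx)^{1/2}\le\rho|\eta|_{P'}|x|_{P^{-1}}.
\]
Take $\eta=(P')^{-1}x_+$.
\end{proof}

\subsection{Stabilizing controller synthesis}
Since $\omega$ may be discontinuous, a fine grid on $\PP$ need not approximate it. We discretize its range instead. For $\delta>0$, a \emph{$\delta$-net} is a list $p^1,\dots,p^J\in\PP$ such that, for each $p\in\PP$, there is a $j$ for which the three matrices in $\omega(p)-\omega(p^j)$ have norm at most $\delta$. Let $j(p)$ be the first such index. Under Condition~\ref{co:cov}, $\omega$ is bounded, so a $\delta$-net exists for every $\delta>0$.

Fix a depth $d\ge0$. For a word $w=(j_1,\dots,j_d)\in\{1,\dots,J\}^d$ and a letter $j$, let $\tau(w,j)=(j_2,\dots,j_d,j)$. For $d=0$, both words are empty. The SDP asks for symmetric matrices $P_w$ and scalars $s_{w,j}$ such that, for all $w$ and $j$,
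\begin{equation}\label{eq:sdp}
\begin{gathered}
P_w\preceq I,\qquad s_{w,j}\le1,\qquad T_{w,j}:=\rho^2P_{\tau(w,j)}-s_{w,j}Q\succ0,\\
\cL_\rho\big(\omega(p^j);P_w,P_{\tau(w,j)},s_{w,j}\big)\succeq3\delta I.
\end{gathered}
\end{equation}
The last inequality forces $P_w\succ0$ and $s_{w,j}>0$. A solution defines the feedback
\begin{equation}\label{eq:fb}
\kappa(x,p)=U\,\Gamma(p,T_{w,j},s_{w,j})\,x,\qquad j=j(p),\quad w=w(x),
\end{equation}
where $w(x)$ is the first word that minimizes $x^\top P_w^{-1}x$. The matrix $\Gamma$ is evaluated at the measured $p$, so~\eqref{eq:inim} holds exactly. By Theorem~\ref{th:rep}, any violation of that constraint, however small, would leave some consistent plant unstabilized.

\begin{theorem}[Exact data-driven stabilizing synthesis]\label{th:main}
Let $\Omega=0$, and let $N$ and $\rank G$ be arbitrary. The data are informative if and only if Condition~\ref{co:cov} holds and~\eqref{eq:sdp} is feasible for some $\rho\in(0,1)$, some $\delta$-net and some depth $d$. More precisely:
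\begin{enumerate}[label=(\alph*)]
\item If Condition~\ref{co:cov} holds and~\eqref{eq:sdp} is feasible, then~\eqref{eq:fb} stabilizes every $\Theta\in\Sigma$ with rate $\rho$. This part holds for every $\Omega\succeq0$.
\item Suppose that some feedback stabilizes every $\Theta\in\Sigma$, and stabilizes the true plant with rate $\rho_0$. Then Condition~\ref{co:cov} holds. For each $\rho\in(\rho_0,1)$ there are $d_0$ and $\delta_0>0$ such that~\eqref{eq:sdp} is feasible for every $d\ge d_0$ and every $\delta$-net with $\delta\le\delta_0$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Let $j=j(p)$. Since $\|P_w\|\le1$ and $0<s_{w,j}\le1$, replacing one of $F,W,R$ at $p^j$ by its value at $p$ changes $\cL_\rho$ by at most $\delta$ in norm. Hence $\cL_\rho(\omega(p);P_w,P_{\tau(w,j)},s_{w,j})\succeq0$. Put $V(x)=\min_wx^\top P_w^{-1}x$. With $w=w(x)$, Lemma~\ref{le:step} shows that every consistent successor $x_+$ satisfies
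\[
V(x_+)\le x_+^\top P_{\tau(w,j)}^{-1}x_+\le\rho^2V(x),
\]
and that $|\kappa(x,p)|^2\le\|U\|^2V(x)$. As $V$ lies between two positive multiples of $|x|^2$, we obtain~\eqref{eq:stab}.

(b) Theorem~\ref{th:rep} gives Condition~\ref{co:cov}, and it shows that all consistent plants share the closed loop
\begin{equation}\label{eq:red}
x_{k+1}=F(p_k)x_k+L(p_k)g(x_k,p_k).
\end{equation}
Take any finite list $p^1,\dots,p^J\in\PP$, and write $F_j=F(p^j)$, and likewise $L_j,W_j,R_j$. We construct a solution whose margin depends neither on the list nor on $d\ge d_0$.

\emph{Step 1: trajectory matrices.} For a word $\alpha=(j_1,\dots,j_k)$, let the $i$th column of $\Phi_\alpha$ be the state that~\eqref{eq:red} reaches from $e_i$ under the scheduling $p^{j_1},\dots,p^{j_k}$. In particular, $\Phi_\emptyset=I$. Let the $i$th column of $\Psi_{\alpha,j}$ be $g(\Phi_\alpha e_i,p^j)$. Writing $\alpha j$ for concatenation, we have
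\begin{equation}\label{eq:Phi}
\Phi_{\alpha j}=F_j\Phi_\alpha+L_j\Psi_{\alpha,j},\qquad
\|\Phi_\alpha\|\le c\rho_0^k,\qquad\|\Psi_{\alpha,j}\|\le c\rho_0^k .
\end{equation}
By~\eqref{eq:stab} and~\eqref{eq:cl}, the constant $c\ge1$ can be chosen independently of the list. The identity holds column by column, so it does not need a linear feedback.

\emph{Step 2: Gramians.} Choose $r\in(\rho_0,\rho)$ and put $\beta=c^2/(1-\rho_0^2/r^2)$. For a word $w$ of length $d$, let $w[k]$ consist of its last $k$ letters, and set
\[
Y_w=\sum_{k=0}^dr^{-2k}\Phi_{w[k]}\Phi_{w[k]}^\top .
\]
Then $I\preceq Y_w\preceq\beta I$ and $\sum_{k=0}^dr^{-2k}\Psi_{w[k],j}\Psi_{w[k],j}^\top\preceq\beta I$. Choose $d_0$ with $c(\rho_0/r)^{d_0+1}\le1$. For $k<d$, the last $k+1$ letters of $\tau(w,j)$ form the word $w[k]j$. Therefore, for $d\ge d_0$,
\[
\sum_{k=0}^dr^{-2k}\Phi_{w[k]j}\Phi_{w[k]j}^\top
=r^2\big(Y_{\tau(w,j)}-I\big)+r^{-2d}\Phi_{wj}\Phi_{wj}^\top\preceq r^2Y_{\tau(w,j)}.
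\]
Choose $\varepsilon>0$ with $\theta:=(1+\varepsilon)r^2/\rho^2<1$. Young's inequality, applied to $F_j\Phi_\alpha=\Phi_{\alpha j}-L_j\Psi_{\alpha,j}$, gives
\[
F_j\Phi_\alpha\Phi_\alpha^\top F_j^\top\preceq(1+\varepsilon)\Phi_{\alpha j}\Phi_{\alpha j}^\top+(1+\varepsilon^{-1})L_j\Psi_{\alpha,j}\Psi_{\alpha,j}^\top L_j^\top.
\]
Summing over $\alpha=w[k]$ with weights $r^{-2k}$ yields
\begin{equation}\label{eq:gram}
F_jY_wF_j^\top\preceq\theta\rho^2Y_{\tau(w,j)}+(1+\varepsilon^{-1})\beta W_j .
\end{equation}

\emph{Step 3: scaling.} Choose $t>0$ so small that
\[
t\beta\le1,\qquad t\beta(1+\varepsilon^{-1})\le\theta,\qquad t\beta/\sigma^2\le(1-\theta)/2.
\]
Put $P_w=tY_w$ and $s_{w,j}=1$. Then $tI\preceq P_w\preceq I$. Since $Q=0$, we have $T_{w,j}=\rho^2P_{\tau(w,j)}\succeq\rho^2tI$. By~\eqref{eq:gram}, $F_jP_wF_j^\top\preceq\theta(T_{w,j}+W_j)$, which is equivalent to
\[
F_j^\top(T_{w,j}+W_j)^{-1}F_j\preceq\theta P_w^{-1}.
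\]
Also $R_j^2\preceq\sigma^{-2}I\preceq\frac{1-\theta}2P_w^{-1}$. Thus the matrix $M$ of Lemma~\ref{le:step} satisfies $M\preceq\gamma^2P_w^{-1}$ with $\gamma^2=(1+\theta)/2$, and~\eqref{eq:margin} gives $\cL_\rho\succeq(1-\gamma)\rho^2tI$. The claim follows with $\delta_0=(1-\gamma)\rho^2t/3$.
\end{proof}

Whenever~\cite[Thm.~3]{VTA} returns a controller, the data are informative, so Theorem~\ref{th:main} returns one as well. Section~\ref{s:ex} shows that the converse fails, both with and without PE data. Theorem~\ref{th:main} also shows that the infimum of the feasible $\rho$ equals the infimum of the decay rates that the data can certify.

\begin{remark}[Computation]
The SDP has $J^{d+1}$ main constraints of size $3n$. If $\rank C(p)$ is constant on $\PP$, as it is for PE data, then $\omega$ is continuous and every sufficiently fine grid is a $\delta$-net. In general, for rational data and a rational polytope $\PP$, the graph of $\omega$ is semialgebraic. Quantifier elimination~\cite{BPR} then decides Condition~\ref{co:cov}. It also produces a net: cover the range of $\omega$ by small boxes and select one preimage for each box that meets the range. This can be expensive. We give no a priori bound on $d_0$ or $\delta_0$, so infeasibility of finitely many SDPs does not prove that the data are uninformative.
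\end{remark}

\subsection{A single SDP for one scheduling variable}
For quadratic stabilization, coverage and stability can be merged into one inequality that involves no pseudo-inverse. Let $H(p)=\begin{bsmallmatrix}X_+\\C(p)\end{bsmallmatrix}$, which is affine in $p$.

\begin{proposition}[Quadratic stabilization from noise-free data]\label{pr:one}
Let $\Omega=0$. Some feedback quadratically stabilizes $\Sigma$ if and only if there are $P\succ0$ and $\varepsilon>0$ such that
\begin{equation}\label{eq:H}
\Delta+H(p)H(p)^\top\succeq0\quad\text{for all }p\in\PP,\qquad \Delta:=\blkdiag(P-\varepsilon I,\,-EPE^\top).
\end{equation}
If $\PP=[-1,1]$ and $H(p)=H_0+pH_1$, then~\eqref{eq:H} holds if and only if there are $\Lambda\succeq0$ and $\Xi=-\Xi^\top$ with
\begin{equation}\label{eq:oneLMI}
\begin{bmatrix}\Delta+H_0H_0^\top-\Lambda&H_0H_1^\top+\Xi\\ H_1H_0^\top-\Xi&H_1H_1^\top+\Lambda\end{bmatrix}\succeq0.
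\end{equation}
This is a linear matrix inequality of size $6n+2m$ in $(P,\varepsilon,\Lambda,\Xi)$.
\end{proposition}
\begin{proof}
Suppose that $\Sigma$ is quadratically stabilized with matrix $P$ and rate $\rho_0$. Given $p$ and $z=(\eta,\lambda)$, put $\xi=E^\top\lambda$ and $x=P\xi$. By Theorem~\ref{th:rep}, there is $g$ with $C(p)g=Ex$, $|X_+g|_{P^{-1}}\le\rho_0|\xi|_P$ and $|g|\le c|\xi|_P$. From $|\xi|_P^2=z^\top H(p)g-\eta^\top X_+g$ we get
\[
|\xi|_P\le\rho_0|\eta|_P+c|H(p)^\top z|.
\]
For $\rho\in(\rho_0,1)$, there is thus a constant $c'>0$ with $|\xi|_P^2\le\rho^2|\eta|^2_P+c'|H(p)^\top z|^2$. Replacing $P$ by $P/c'$ and taking $\varepsilon$ small gives~\eqref{eq:H}.

Conversely, assume~\eqref{eq:H} and choose $\rho\in(0,1)$ with $P-\varepsilon I\preceq\rho^2P$. Douglas' lemma gives
\[
\begin{bmatrix}0\\EP^{1/2}\end{bmatrix}=\begin{bmatrix}\rho P^{1/2}&X_+\\0&C(p)\end{bmatrix}\Upsilon,\qquad\|\Upsilon\|\le1.
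\]
Multiplying by $P^{-1/2}x$ yields a vector $g$ with $C(p)g=Ex$ and $|X_+g|^2_{(\rho^2P)^{-1}}+|g|^2\le|x|^2_{P^{-1}}$. Hence Condition~\ref{co:cov} holds, and by Lemma~\ref{le:step} the gain $U\Gamma(p,\rho^2P,1)$ quadratically stabilizes $\Sigma$.

For the last claim we use the matrix Markov--Luk\'acs theorem~\cite{DS}: a symmetric matrix polynomial of degree at most two is positive semidefinite on $[-1,1]$ if and only if it equals $[I\ \ pI]\,Y\,[I\ \ pI]^\top+(1-p^2)\Lambda$ with $Y,\Lambda\succeq0$. Comparing coefficients shows that $Y$ has the form~\eqref{eq:oneLMI}.
\end{proof}

\section{The amount of data needed for stabilization}\label{s:count}
In this section $\Omega=0$, and $\Theta$ is a plant that some feedback stabilizes. Let $N_*(\Theta)$ be the least number of transitions of $\Theta$ that form an informative data set. For a feedback $\kappa$, put
\[
\cW_\kappa=\operatorname{span}\{\phi(x,\kappa(x,p),p):\ x\in\R^n,\ p\in\PP\}.
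\]
By Theorem~\ref{th:rep}, data from $\Theta$ are informative if and only if $\cW_\kappa\subseteq\im G$ for some $\kappa$ that stabilizes $\Theta$. A basis of $\cW_\kappa$ can be chosen among its generators, so
\begin{equation}\label{eq:Nstar}
N_*(\Theta)=\min\{\dim\cW_\kappa:\ \kappa\text{ stabilizes }\Theta\}.
\end{equation}
The linear functionals that vanish on $\cW_\kappa$ are the \emph{relations} of $\kappa$. These are the pairs $(a,b)$ of affine, row-valued functions of $p$ such that
\begin{equation}\label{eq:rel}
a(p)x+b(p)\kappa(x,p)=0\qquad\text{for all }x\in\R^n,\ p\in\PP.
\end{equation}
Since $\PP$ has interior points, a nonzero relation has $b\not\equiv0$.

\begin{lemma}[Relations that force a constant gain]\label{le:const}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item If a scalar-valued $\kappa$ has two independent relations, then there is a constant row $K$ such that $\kappa(x,p)=Kx$ for all $x$ and all $p\in\PP$ outside a hyperplane.
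\item If $\kappa$ stabilizes $\Theta$, and $\kappa(x,p)=Kx$ for all $x$ and all $p$ in a dense subset of $\PP$, then the constant gain $K$ stabilizes $\Theta$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Let $(a,b)$ and $(a',b')$ be independent relations. Then $b$ and $b'$ are independent, so we may assume that $b$ is not constant. Eliminating $\kappa$ gives the polynomial identity $b'a=ba'$. The polynomial $b$ is irreducible and does not divide $b'$, so it divides each entry of $a$. Comparing degrees gives $a=-bK$ with $K$ constant. Now use~\eqref{eq:rel} where $b(p)\ne0$.

(b) For each $k$, the bound~\eqref{eq:stab} for $u=Kx$ holds on a dense set of scheduling sequences $(p_0,\dots,p_k)$. It extends to all of them by continuity.
\end{proof}

\begin{theorem}[Minimal number of noise-free transitions]\label{th:count}
Let $\Theta$ be stabilized by some feedback.
\begin{enumerate}[label=(\alph*)]
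\item If a constant gain stabilizes $\Theta$, then $N_*=qn$. Otherwise $N_*\ge qn+\np$.
\item If an affine gain $K(p)=K_0+\sum_ip_iK_i$ stabilizes $\Theta$, then
\[
N_*\le qn+\np\rank[K_1\ \cdots\ K_{\np}]\le q(n+m)-m.
\]
\item Always $N_*\le q(n+\min\{m,n+\np\})$. If $m>n+\np$, then for almost every $D\in\R^{m\times(n+\np)}$, all data from $\Theta$ with $\im G\supseteq\R^q\otimes(\R^n\times\im D)$ are informative.
\item Let $m=1$ and suppose that no constant gain stabilizes $\Theta$. Then $N_*=qn+\np$ if there are affine $a$ and $b\not\equiv0$ such that some stabilizing feedback equals $-a(p)x/b(p)$ wherever $b(p)\ne0$. Otherwise $N_*=q(n+1)$, and data from $\Theta$ are informative if and only if they are PE.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) The space $\cW_\kappa$ projects onto $\R^q\otimes\R^n$, so $\dim\cW_\kappa\ge qn$. Equality holds for a constant gain. Now suppose that a stabilizing $\kappa$ has $\dim\cW_\kappa\le qn+\np-1=q(n+1)-2$. For each $i$, the projection of $\cW_\kappa$ to the coordinates $(1,p)\otimes(x,u_i)$ has codimension at least two. Each component of $\kappa$ therefore has two independent relations. By Lemma~\ref{le:const}(a), $\kappa$ is a constant gain outside finitely many hyperplanes. By Lemma~\ref{le:const}(b), this gain stabilizes $\Theta$.

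(b) The dimension of $\cW_\kappa$ equals the dimension of the span of the entries of $\phi(x,K(p)x,p)$, viewed as functions of $(x,p)$. The $qn$ entries of $(1,p)\otimes x$ span a space that contains the entries of $K(p)x$ and of $p_iK_0x$. It remains to add the entries of $p_i(K(p)-K_0)x$ for $i=1,\dots,\np$. For each $i$, these span a space of dimension $\rank[K_1\ \cdots\ K_{\np}]$.

(c) The bound $N_*\le q(n+m)$ is clear from~\eqref{eq:Nstar}, so let $\ell=n+\np<m$. We use the classical generic projection argument and the basic properties of semialgebraic dimension~\cite[Sec.~2.8]{BCR}. The cone $\{B(p)^\top y:\ p\in\R^{\np},\ y\in\R^n\}$ is semialgebraic of dimension at most $\ell$. The closure $\mathcal Z$ of its intersection with the unit sphere is therefore compact and semialgebraic, of dimension at most $\ell-1$. The set
\[
\{(z,D)\in\mathcal Z\times\R^{m\times\ell}:\ D^\top z=0\}
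\]
has dimension at most $\ell-1+(m-1)\ell<m\ell$. Its projection to the second factor is thus a null set. For any $D$ outside this null set, compactness gives $\mu>0$ with $|D^\top z|\ge\mu$ on $\mathcal Z$. This means that
\[
B(p)DD^\top B(p)^\top\succeq\mu^2B(p)B(p)^\top\qquad\text{for all }p.
\]
By Douglas' lemma, $B(p)=B(p)D\Upsilon(p)$ with $\|\Upsilon(p)\|\le1/\mu$. If $\kappa$ stabilizes $\Theta$, so does $\kappa'(x,p)=D\Upsilon(p)\kappa(x,p)$: it gives the same state trajectories, and $|\kappa'|\le\|D\||\kappa|/\mu$. Finally, $\cW_{\kappa'}\subseteq\R^q\otimes(\R^n\times\im D)$, a space of dimension at most $q(n+\ell)$.

(d) By (a), $N_*$ is either $qn+\np=q(n+1)-1$ or $q(n+1)$. By~\eqref{eq:Nstar}, the first value occurs exactly when some stabilizing feedback has a nonzero relation. Such a relation gives the stated formula for the feedback.

Conversely, let a stabilizing $\kappa$ be given by that formula on the dense set where $b\neq0$. The bound $|\kappa(x,p)|\le c|x|$ gives $\|a(p)\|\le c|b(p)|$ on this set, and hence on $\PP$ by continuity. So $a$ vanishes at the zeros of $b$ in $\PP$, and $(a,b)$ is a nonzero relation.
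\end{proof}

Both cases of (d) occur; see Section~\ref{s:ex}. By (b), every plant covered by~\cite[Thm.~3]{VTA} has informative data that are not PE.

Part (c) gives an experiment that uses no knowledge of the plant and whose size does not grow with $m$. Draw $D$ from a density, and record $q(2n+\np)$ separate transitions with $u=Dv$, where the triples $(x,v,p)$ are drawn independently from a density. A nonzero linear functional of $(1,p)\otimes(x,v)$ is a nonzero polynomial, so these vectors are almost surely independent. The data are then informative with probability one.

The lower bounds above apply in particular to a single trajectory, whereas the upper bounds count separate transitions. Under an additional assumption, the upper bounds in (a) and (b) are met by one closed-loop trajectory.

\begin{proposition}[One closed-loop trajectory]\label{pr:traj}
Let $\kappa(x,p)=K(p)x$, with $K$ affine, stabilize $\Theta$. Suppose that $\Acl(p)=A(p)+B(p)K(p)$ is invertible and has a cyclic vector at some $p^\circ\in\PP$. Let $N=\dim\cW_\kappa$. Then, for almost every initial state and scheduling sequence, the first $N$ closed-loop transitions are informative.
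\end{proposition}
\begin{proof}
Here $x_i$ and $p_i$ denote the state and the scheduling at time $i$. The vectors $\phi_i=\phi(x_i,K(p_i)x_i,p_i)$ are polynomial in the entries of $x_1,p_1,p_2,\dots$. Let $k$ be maximal such that $\phi_1,\dots,\phi_k$ are independent over the field of rational functions in these entries. Then $\phi_{k+1}$ lies in their span over this field.

Since $\det\Acl\not\equiv0$, the substitution $x_1\mapsto\Acl(p_1)x_1$, $p_i\mapsto p_{i+1}$ is injective on polynomials. It therefore extends to the field, and it sends $\phi_i$ to $\phi_{i+1}$. By induction, every $\phi_i$ lies in the span of $\phi_1,\dots,\phi_k$. Thus all minors of order $k+1$ of $[\phi_1\ \cdots\ \phi_k\ \phi_i]$ vanish identically.

For almost all real values of $x_1,p_1,\dots,p_k$, the vectors $\phi_1,\dots,\phi_k$ are independent and $x_{k+1}$ is cyclic for $\Acl(p^\circ)$. Their real span then contains every later $\phi_i$, for every continuation of the scheduling. Continue with $j$ copies of $p^\circ$, followed by any $p\in\PP$. The span contains $\phi(y,K(p)y,p)$ for all $y=\Acl(p^\circ)^jx_{k+1}$, and these $y$ span $\R^n$. Hence the span is $\cW_\kappa$ and $k=N$.
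\end{proof}

\section{Handling noisy data}\label{s:noise}
\subsection{Setting}
We now allow any $\Omega\succeq0$ in~\eqref{eq:Sigma}. This covers energy-bounded process noise. It also covers the measurement noise assumption of~\cite[Sec.~6]{VTA}, which is~\eqref{eq:Sigma} with $\Omega=\epsilon X_+X_+^\top$ when the data matrices are built from the measured states. Necessity below is relative to the set~\eqref{eq:Sigma}, and the noise affects only the recorded data.

We shall obtain one multiplier $s$ for each state. The next lemma lets us choose the same multiplier for all states.

\begin{lemma}[A common multiplier]\label{le:mult}
Let $\cI$ be an open interval, and let $Y(s)$ be a symmetric matrix that depends continuously on $s\in\cI$. Suppose that $\cI(x)=\{s\in\cI:x^\top Y(s)x<0\}$ is a nonempty interval for every $x\neq0$. Then $Y(s)\prec0$ for some $s\in\cI$.
\end{lemma}
\begin{proof}
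Suppose not. Regard $x$ as a point of real projective space, and let $\mathcal K$ be the closed set of pairs $(s,x)$ with $x^\top Y(s)x\ge0$. Its fibre over each $s$ is nonempty. The fibre is also connected. Indeed, shrinking the component of $x$ in the negative spectral subspace of $Y(s)$ moves $x$, within the fibre, to the projective space of the nonnegative spectral subspace.

For $(s,x)\in\mathcal K$, the interval $\cI(x)$ lies entirely to the right or entirely to the left of $s$. By continuity, both alternatives are open in $\mathcal K$, so both are also closed. Each fibre belongs to one alternative. As projective space is compact, the two alternatives project to disjoint closed subsets that cover $\cI$. One of them is therefore empty.

Say that $\cI(x)$ always lies to the right of $s$; the other case is symmetric. Take $(s_i,x_i)\in\mathcal K$ with $s_i\to\sup\cI$ and $x_i\to x$, and pick $t\in\cI(x)$. For large $i$ we have $t\in\cI(x_i)$ and $t<s_i$, a contradiction.
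\end{proof}

\subsection{Stabilizing controller synthesis from noisy data}
\begin{theorem}[Exact quadratic stabilization from noisy data]\label{th:noise}
Let $\Omega\succeq0$, $N$ and $\rank G$ be arbitrary. Some feedback quadratically stabilizes $\Sigma$ if and only if Condition~\ref{co:cov} holds and~\eqref{eq:sdp} is feasible with $d=0$ for some $\rho\in(0,1)$ and some $\delta$-net. If quadratic stabilization with rate $\rho_0$ is possible, then each $\rho\in(\rho_0,1)$ is feasible for all $\delta$-nets with $\delta$ small enough. The resulting feedback~\eqref{eq:fb} is linear in $x$.
\end{theorem}
\begin{proof}
Sufficiency and linearity follow from the proof of Theorem~\ref{th:main}(a), since $d=0$ leaves a single matrix $P$.

For necessity, let $P$ and $\rho_0$ certify quadratic stabilization, and fix $\rho_0<r<\rho$. By Theorem~\ref{th:rep}, Condition~\ref{co:cov} holds. By that theorem and Lemma~\ref{le:succ}, for every $p$ and every $x$ with $|x|_{P^{-1}}=1$ there is $g$ such that $C(p)g=Ex$, $0<|g|\le c$ and
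\[
|\Xh g+Q^{1/2}\zeta|_{P^{-1}}\le\rho_0\qquad\text{whenever }|\zeta|\le|g|.
\]
Put $Q_\varepsilon=Q+\varepsilon I$. Since $\|Q_\varepsilon^{1/2}-Q^{1/2}\|\le\sqrt\varepsilon$, there are $\varepsilon>0$ and $\mu<1$, independent of $x$ and $p$, such that $|\Xh g+Q_\varepsilon^{1/2}\zeta|^2_{(r^2P)^{-1}}\le\mu$ whenever $|\zeta|\le|g|$. Let $T(s)=r^2P-sQ_\varepsilon$, and let $\cI=(0,\bar s)$ be the bounded interval of those $s>0$ for which $T(s)\succ0$.

\emph{Step 1: a multiplier for each state.} The S-lemma~\cite{PT} states that if $f_0,f_1$ are quadratic functions, $f_1$ is positive somewhere, and $f_0\ge0$ wherever $f_1\ge0$, then $f_0\ge\lambda f_1$ everywhere for some $\lambda\ge0$. It gives
\[
|\Xh g+Q_\varepsilon^{1/2}\zeta|^2_{(r^2P)^{-1}}+\lambda(|g|^2-|\zeta|^2)\le\mu\qquad\text{for all }\zeta.
\]
This forces $Q_\varepsilon^{1/2}(r^2P)^{-1}Q_\varepsilon^{1/2}\preceq\lambda I$. By increasing $\lambda$ and $\mu$ slightly, we make this matrix inequality strict and keep $\mu<1$. Then $s=1/\lambda\in\cI$, and maximizing over $\zeta$ gives
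\begin{equation}\label{eq:each}
|\Xh g|^2_{T(s)^{-1}}+|g|^2/s<1.
\end{equation}

\emph{Step 2: a multiplier for each scheduling value.} Fix $p$, and let $M(s)$ be the matrix of Lemma~\ref{le:step}(a) for $T=T(s)$. The left side of~\eqref{eq:each} is jointly convex in $(s,g)$. Its constrained minimum over $g$, which is $x^\top M(s)x$, is therefore convex in $s$. Together with Step~1, this shows that $M(s)-P^{-1}$ satisfies the hypothesis of Lemma~\ref{le:mult}. Hence $M(s)\prec P^{-1}$ for some $s=s(p)\in\cI$.

From $XS=I$ we get $R^2\succeq\|X\|^{-2}I$. As $R^2/s\preceq M(s)$, it follows that $s(p)\ge\underline s:=\lambda_{\min}(P)/\|X\|^2$.

\emph{Step 3: a uniform margin.} Put $\gamma=r/\rho$ and $s'=s/\gamma^2$. Then
\[
T':=\rho^2P-s'Q=\gamma^{-2}T(s)+s'\varepsilon I\succ0.
\]
The matrix $M$ formed with $(T',s')$ is thus at most $\gamma^2M(s)\preceq\gamma^2P^{-1}$. By~\eqref{eq:margin},
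\[
\cL_\rho(\omega(p);P,P,s')\succeq(1-\gamma)\blkdiag(P,\ \underline s\varepsilon I,\ \underline sI)\qquad\text{for every }p\in\PP.
\]
Since $s'\le\bar s/\gamma^2$, multiplying $P$ and all $s'$ by one positive constant achieves $P\preceq I$ and $s'\le1$. The margin remains positive and independent of $p$. Hence~\eqref{eq:sdp} is feasible for all small $\delta$.
\end{proof}

The proof of~\cite[Thm.~7]{VTA} produces a common quadratic Lyapunov function for~\eqref{eq:Sigma}, so Theorem~\ref{th:noise} succeeds whenever that theorem does. The size of each constraint here is independent of $N$. The conclusion that feedback nonlinear in $x$ is of no help for quadratic stabilization parallels a result of Rotea and Khargonekar~\cite{RK} for continuous-time systems with norm-bounded uncertainty.

\section{Examples}\label{s:ex}
Both examples use noise-free data and can be checked by hand.

\subsection{Example 1: Data that certify only discontinuous controllers}
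Let $n=m=1$, $\PP=[0,1]^2$ and
\[
x_+=(\tfrac12+2p_1)x+(p_1+p_2)u.
\]
Consider the following single trajectory, along which $x_k^{\rm d}=2^{1-k}$:
\[
\begin{array}{c|ccccc}
k&1&2&3&4&5\\\hline
p^{\rm d}_k&(1,0)&(\frac12,0)&(0,1)&(0,\frac12)&(1,1)\\
u^{\rm d}_k/x^{\rm d}_k&-2&-2&0&0&-1
\end{array}
\]
The five columns of $G$ are independent in $\R^6$, and each satisfies $2p_1x+p_1u+p_2u=0$. So the data are not PE, and~\eqref{eq:inim} is equivalent to
\[
\kappa(x,p)=-\frac{2p_1}{p_1+p_2}\,x\qquad\text{for }p\ne0.
\]
With $\kappa(x,0)=0$, this feedback has gain at most $2$ and gives $x_+=x/2$ for every consistent plant. The data are therefore informative. By Theorem~\ref{th:rep}, every controller that they certify is discontinuous at $p=0$, so they certify no affine or polynomial gain.

A constant gain $K$ would need $|\frac52+K|<1$ at $p=(1,0)$ and $|\frac12+K|<1$ at $p=(0,1)$, which is impossible. By Theorem~\ref{th:count}(a), no data set with fewer than five transitions is informative.

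\subsection{Example 2: A plant that needs persistently exciting data}
Let $n=3$, $m=1$ and $\mathbf 1=(1,1,1)$. On the plane $\{y\in\R^3:\mathbf 1^\top y=0\}$, the function $h(y)=\frac12(\max_iy_i-\min_iy_i)$ is a norm. The scheduling variable is a matrix $p=[y^1\ y^2\ y^3]$ with columns in this plane, so $\np=6$. Take
\[
x_+=p\,x+\mathbf 1u,\qquad \PP=\{p:\ h(y^1)+h(y^2)+h(y^3)\le\tfrac78\}.
\]
The feedback $u=-\frac12\sum_l(\max_iy^l_i+\min_iy^l_i)x_l$ gives $|x_+|_\infty\le\frac78|x|_\infty$, so the plant is stabilizable.

We claim that no stabilizing feedback $\kappa$ has a nonzero relation $(a,b)$. Suppose that one does. If $b$ vanishes at an interior point of $\PP$, then by~\eqref{eq:rel} the function $a$ vanishes on an open piece of the hyperplane $b=0$. Thus $a=-bK$ with $K$ constant. By Lemma~\ref{le:const}(b), we may replace $\kappa$ by this constant gain, and the relation by $(-K,1)$. So we may assume that $b>0$ in the interior of $\PP$.

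Let $z^i$ have $i$th entry $-\frac{16}{15}$ and other entries $\frac8{15}$. Then $h(z^i)=\frac45$ and $z^1+z^2+z^3=0$. Given $x\ne0$, choose $l$ with $|x_l|=|x|_\infty$. The six points $p^{\pm i}=\pm\operatorname{sign}(x_l)z^ie_l^\top$ are interior to $\PP$, and they give
\[
x_+=\pm|x|_\infty z^i+\mathbf 1u.
\]
To achieve $|x_+|_\infty<|x|_\infty$ at all six, the feedback needs $u>0$ at each $p^{+i}$ and $u<0$ at each $p^{-i}$. The affine function $p\mapsto a(p)x=-b(p)u$ would then be negative on the first triple and positive on the second. This is impossible, because both triples have mean zero. From every nonzero state, some scheduling value therefore keeps $|x|_\infty$ from decreasing, which contradicts stability.

By~\eqref{eq:Nstar}, $N_*=q(n+1)=28$, and data from this plant are informative exactly when they are PE. No stabilizable LTI plant has this property, since $n$ transitions suffice there~\cite{Inf}. An affine gain has the relation $(-K(p),1)$, so no affine gain stabilizes this plant. Thus~\cite[Thm.~3]{VTA} yields no controller for it from any data, whereas Theorem~\ref{th:main} yields one from every PE data set.

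\section{Conclusion}\label{s:concl}
For affine LPV systems with a scheduled input matrix, we have characterized the noise-free data sets from which an exponentially stabilizing static state feedback can be certified. The characterization assumes no rank condition, no parametrization of the feedback and no form of Lyapunov function. It shows that a plant which no constant gain stabilizes needs at least $\np$ additional transitions, and that for some plants stabilization needs as much data as identification. For noisy data, exactness is proved only for quadratic stabilization. Effective bounds on the level of the hierarchy, the minimal data size for general multi-input plants, and performance objectives are left open.

\end{document}
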